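# The Price of Testing Each Literal Once: Symmetry-Reduced Propagators for AllDifferent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gent, Jefferson, Linton, Miguel and Nightingale compile a constraint into a decision tree that enforces Generalised Arc Consistency (GAC), and compress the tree by jumping between symmetric states. The result runs on a virtual machine that maintains a permutation of the literals. Their programs are *read-once*: no path tests a literal twice. We show how far this approach can be improved for AllDifferent on $n$ variables with $n$ values.

Every read-once propagator has size $2^{\Omega(n/\log^2 n)}$, for any branching order, even if it may jump through arbitrary variable-stable permutations that are not symmetries of the constraint. This is tight up to a polylogarithmic factor in the exponent, since a plain tree of size $2^{O(n\log^2 n)}$ exists. With whole-variable branching the lower bound rises to $2^{\Omega(n^2)}$. The bound $2^{\Omega(n/\log^2 n)}$ also holds for read-once branching programs that decide bipartite perfect matching and may permute their $n^2$ inputs arbitrarily.

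If literals may be retested, the same machine enforces GAC with $O(n^4)$ instructions, using only symmetries of the constraint. It does so within the worst-case time bound that Gent et al. prove for their own programs.

## 1. Introduction

A propagator tree tests literals for membership in the current domains and prunes those without support. Gent et al. [1] show that every constraint on $n$ variables with $d$ values has such a tree of size $O(2^{nd})$. Their algorithm GenTreeSym replaces a subtree by a jump whenever a symmetric state has already been expanded. For interchangeable variables and fixed $d$ this gives polynomial size, with an exponent of $2^d$ [1, Theorem 3].

That theorem gives no improvement when $d$ is as large as $n$. The natural test case is AllDifferent. It is invariant under every permutation of its variables and of its values, and it has a polynomial-time GAC algorithm [2]. Could a better heuristic, or a more liberal way of merging states, give it a small symmetry-reduced propagator?

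The answer depends on whether a literal may be tested twice. The table gives our bounds for $d=n$, with variable-stable permutations as in [1].

| Propagators | Minimum size | Reference |
|---|---|---|
| Read-once, whole-variable branching | $2^{\Theta(n^2)}$ | Theorem 2 and [1, §4.1] |
| Read-once, any branching | from $2^{\Omega(n/\log^2 n)}$ to $2^{O(n\log^2 n)}$ | Theorems 1 and 3 |
| Retesting allowed | $O(n^4)$ | Theorem 4 |

### Read-Once Programs

Our main result is the lower bound in the second row. It cannot be obtained by dividing a lower bound for trees by the order of the group. There are $(n!)^{n+1}$ variable-stable permutations, far more than the $3^{n^2}$ states of knowledge about the domains.

We use an adversary that occasionally *opens* a variable or a value, and answers at random on it from then on. If the program keeps testing what has been opened, the random answers can be recovered from its current node and a short description. If it soon moves elsewhere, the numbers of untested literals record when the variables were opened, and the node determines those numbers. In both cases many nodes are needed. Section 3 gives the proof, and Section 4 gives a tree that nearly meets the bound.

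### Retesting Literals

Section 5 shows that the virtual machine of [1] can do much more than GenTreeSym asks of it. Its permutation can store a matching and the state of a graph search. Only four counters then need to be unrolled into the program.

## 2. Theoretical Background

We identify the literal $\langle x_r,c\rangle$ with the *cell* $(r,c)$ of an $n\times d$ board. A *line* is a row or a column. The current domains form a set $S$ of cells, which we call *present*. For a line $x$, let $S(x)$ be the set of lines that cross $x$ in a cell of $S$.

A solution of AllDifferent is a matching that covers every row, so for $d=n$ it is a perfect matching. The set $S$ is *satisfiable* if it contains a solution. A cell of $S$ is *supported* if it belongs to a solution contained in $S$.

**Definition 1.** A *program* is a directed acyclic graph with a start node. Its *size* is its number of nodes. An execution maintains a permutation $p$ of the cells, initially the identity. There are four kinds of node.

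- Branch$(\ell)$ tests whether $p(\ell)$ is present and follows one of two arcs.
- Prune$(E)$ removes the cells $p(E)$ from the domains. We say that it *names* these cells.
- Perm$(g)$ replaces $p$ by $p\circ g$.
- Return ends the execution.

This is the machine of [1, §§3.5.2 and 7.3.1], with jumps drawn as arcs. Sizes in the two presentations agree up to a constant factor.

**Definition 2.** A program is a *propagator* if it removes exactly the unsupported cells of every satisfiable input, and leaves an empty row in every other input. A *checker* has no Prune nodes, has Return nodes labelled yes or no, and decides on every input whether there is a perfect matching.

Our lower bounds for propagators use only satisfiable inputs. They therefore do not depend on how failure is signalled.

**Definition 3.** A permutation is *variable-stable* if it maps every row onto a row. A program is *read-once* if no path from the start tests the same cell twice.

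Every output of GenTreeSym is read-once and uses variable-stable permutations. Indeed, each test takes a cell out of the set of undecided cells, and a jump only renames that set [1, §§6.4 and 7.5].

Logarithms are to base 2, and $n$ is sufficiently large.

## 3. Lower Bounds for Read-Once Programs

In this section $d=n$. We fix a read-once program of size $s$. It is either a propagator with variable-stable permutations or a checker with arbitrary permutations.

### 3.1. The Adversary

Let $R$ contain each cell independently with probability $1/4$.

**Definition 4.** The set $R$ is *typical* if both of the following hold.

1. For any three distinct parallel lines $x,y,y'$, the set $N=R(y)\cup R(y')$ satisfies
$$0.435n\le |N|\le 0.44n,\qquad |R(x)\cap N|\ge 0.1n,\qquad |R(x)\setminus N|\ge 0.14n.$$
2. Every rectangle $A\times B$ with $|A|,|B|\ge n/50$ contains at least $|A||B|/5$ cells of $R$.

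The three expectations in condition 1 are $7n/16$, $7n/64$ and $9n/64$. Chernoff's inequality and a union bound show that $R$ is typical with probability $1-o(1)$. For typical $R$, every line has between $0.24n$ and $0.44n$ cells of $R$.

The adversary walks through the program from the start. Initially all lines are *closed*. A deterministic *rule*, which sees the path so far, may permanently open lines and may stop the walk.

When a cell in an open line is tested, the adversary gives a *free* answer: present if and only if the cell is in $R$. Any other test receives the *forced* answer absent. The walk ends at a node $v$, without executing it, when the rule stops it or when $v$ is a Return.

**Definition 5.** A rule is *admissible* if, for every $R$, it opens at most $n/100$ rows and at most $n/100$ columns, and no line receives more than $n/100$ forced answers.

All our rules will be admissible. At the end of a walk we use the following notation.

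- $p$ is the current permutation.
- $Y$ is the set of cells found present.
- $U$ is the set of untested cells.
- $R^*$ is $R$ with the cells that received forced answers removed.

Then $Y\subseteq R^*\subseteq Y\cup U$, and every cell of $Y$ lies in an open line. At most $3n^2/100$ cells are tested, so $U\ne\emptyset$.

Suppose $R$ is typical. Each line loses at most $0.01n$ cells in passing from $R$ to $R^*$. Hence, if $|A|,|B|\ge n/50$ and $\max(|A|,|B|)\ge n/5$, then
$$|R^*\cap(A\times B)|\ \ge\ 0.03\,n\min(|A|,|B|). \tag{1}$$

### 3.2. Isolating Cells

A *corner* is a $2\times2$ rectangle $K=\{r,r'\}\times\{c,c'\}$. We first find one sparse set of cells with which any corner can be cut off from the rest of the board.

**Lemma 1.** If $R$ is typical, there is a set $P\subseteq R^*$ of $O(n\log n)$ cells with the following properties.

(a) For every corner $K$ there is a matching $M_K\subseteq P$ that covers exactly the lines not meeting $K$, such that every perfect matching in $Y\cup M_K\cup K$ has two cells in $K$.

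(b) Every cell $(r,c)$ lies in a corner whose other three cells are in $P$. It also lies in a corner with $(r',c')\in P$ and $(r,c')\notin R$.

**Proof.** Fix a corner $K$. Split the other columns into $J_1,J_2$ and the other rows into $I_1,I_2$, so that $|I_1|=|J_1|=\lfloor n/2\rfloor-1$ and:

- $J_1$ contains every one of these columns that is open or lies in $R(r)\cup R(r')$;
- $I_2$ contains every one of these rows that is open or lies in $R(c)\cup R(c')$.

This is possible because each requirement concerns at most $0.45n$ lines.

A row of $I_1$ is closed and has no cell of $R$ in column $c$ or $c'$. Its cells in $Y$ therefore lie in the columns $J_1$. The cells of $Y$ in rows $r,r'$ lie in the columns $J_1\cup\{c,c'\}$.

Suppose that $M_K$ consists of perfect matchings of the two *blocks* $I_1\times J_1$ and $I_2\times J_2$. In any perfect matching in $Y\cup M_K\cup K$, the rows $I_1$ use all of $J_1$. So $r,r'$ use $c,c'$, as required. It remains to choose a sparse set that contains a perfect matching of every block.

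Put $N=R(r)\cup R(r')$. Then $|J_1\setminus N|\le0.065n+2$. A row of $I_1$ has at least $0.1n-2-0.01n$ cells of $R^*$ in $J_1$. A row of $I_2$ has at least $0.14n-(0.065n+2)-2-0.01n$ cells of $R^*$ in $J_2$. The same calculation applies to columns. So every line of a block has at least $0.06n$ cells of $R^*$ in that block.

By Hall's theorem, a subset of a block of side $h$ contains a perfect matching if it meets every rectangle $A\times B$ in the block with $|A|+|B|=h+1$. Let $a=\min(|A|,|B|)$. Such a rectangle contains at least $0.03na$ cells of $R^*$. For $a\ge n/50$ this is (1). For $a<n/50$ it follows from the degree bound, since the longer side omits only $a-1$ lines of the block.

Keep each cell of $R^*$ independently with probability $400(\ln n)/n$. The sample misses a given rectangle with probability at most $n^{-12a}$. There are at most $2n^4$ blocks, each with at most $2n^{2a}$ such rectangles for a given $a$. With probability $1-o(1)$ the sample meets them all. With probability at least $1/2$ it has at most $800n\ln n$ cells. A sample with both properties gives (a).

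For (b), associate two rectangles with each cell $(r,c)$. The first has rows $R^*(c)\setminus\{r\}$ and columns $R^*(r)\setminus\{c\}$. The second has all rows except $r$, and all columns outside $R(r)\cup\{c\}$. All four sides have length at least $n/5$, so by (1) each rectangle contains at least $0.006n^2$ cells of $R^*$.

By random choice, there is a set of $O(\log n)$ cells of $R^*$ that meets all $2n^2$ of these rectangles. Add to the sample every cell of $R^*$ in a line through one of the chosen cells. This adds $O(n\log n)$ cells and gives (b). ∎

**Lemma 2.** Let $R$ be typical and $e\notin Y$. There are a set $Z\subseteq P\setminus\{e\}$ and a cell $f\in Z$ such that $Z\cup\{e\}$ contains a perfect matching that uses $f$. They can be chosen to satisfy either one of the following conditions.

(i) $Y\cup Z$ is unsatisfiable.

(ii) $Y\cup Z$ is satisfiable, and $f$ is unsupported in it.

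**Proof.** Write $e=(r,c)$, and let $f=(r',c')$ be the opposite cell of a corner $K$ from Lemma 1(b).

For (i), use the second corner and put $Z=M_K\cup\{f\}$. Row $r$ has no cell of $Y\cup Z$ in $K$, so Lemma 1(a) excludes a perfect matching.

For (ii), use the first corner and put $Z=M_K\cup(K\setminus\{e\})$. The cells $(r,c')$ and $(r',c)$ complete $M_K$ to a perfect matching. By Lemma 1(a), a perfect matching that used $f$ would also use $e$.

In both cases $M_K\cup\{e,f\}$ is a perfect matching. ∎

We call $(Z,f)$ a *probe* for $e$, choosing (i) for a checker and (ii) for a propagator. The program must treat $Y\cup Z$ differently from every input containing $Z\cup\{e\}$. A checker rejects the former and accepts the latter. A propagator removes $f$ from the former and keeps it in the latter.

### 3.3. What a Node Remembers

Start the program at a node $v$ with the identity permutation. Let $V(v)$ be the set of cells tested on at least one path from there.

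The execution from $v$ depends only on the set $W$ of present cells in $V(v)$. Its *outcome* is the answer, for a checker, or the set of all cells named by the Prune nodes executed, for a propagator. The outcome is a function of $v$ and $W$ alone.

**Lemma 3.** Let $R$ be typical, and let the walk end at $v$.

(a) No Prune node on the walk names a cell of $Y\cup U$. For every $X\subseteq U$, the execution on $Y\cup X$ follows the walk to $v$. It then continues as the image under $p$ of the execution from $v$ on $W=p^{-1}(X)\cap V(v)$.

(b) $p(V(v))=U$. In particular, $v$ is not a Return.

**Proof.** By Lemma 1, every cell of $Y\cup U$ extends to a perfect matching using cells of $P\subseteq Y\cup U$. So the program removes nothing from the input $Y\cup U$. Its execution on that input follows the walk, and hence no Prune on the walk names one of its cells. It follows that the execution on $Y\cup X$ also follows the walk.

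The program is read-once, so $p(V(v))\subseteq U$. Thus no cell of $Y$ is tested after the walk, which completes (a).

Now let $e\in U$, and take a probe $(Z,f)$ for $e$. The inputs $Y\cup Z$ and $Y\cup Z\cup\{e\}$ are both covered by (a), and they must give different outcomes. They differ only at $e$, so $e\in p(V(v))$. ∎

The next lemma limits how much of the free answers can be hidden in the permutation.

**Lemma 4.** There is an absolute constant $C$ such that, for every admissible rule and every $\tau$,
$$\Pr[\,R\text{ is typical and the walk has at least }\tau\text{ free answers}\,]\ \le\ s\,2^{Cn\log^2 n}\,(3/4)^{\tau}.$$

**Proof.** For each typical $R$, fix a set $P$ as in Lemma 1. Define the *signature* of $R$ to be $\{(e,p^{-1}(e)):e\in P\}$. This is a set of $O(n\log n)$ pairs of cells, so there are at most $2^{Cn\log^2 n}$ signatures.

Suppose that typical sets $R_1,R_2$ give the same final node $v$ and the same signature. We claim that $Y_1=Y_2$. Otherwise we may assume that some cell $e$ lies in $Y_1\setminus Y_2$. Take a probe $(Z,f)$ for $e$ with respect to the second walk.

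The set $P$ is common to both walks, so $Z\subseteq Y_i\cup U_i$ for $i=1,2$. By Lemma 3, the execution on $Y_i\cup Z$ reaches $v$ and continues on
$$W_i=p_i^{-1}(Z)\cap V(v).$$
The signatures agree, so $W_1=W_2$ and $p_1^{-1}(f)=p_2^{-1}(f)$. A checker therefore gives the same answer on both inputs, and a propagator removes $f$ from both or from neither. But $Y_1\cup Z$ contains $Z\cup\{e\}$. This contradicts the choice of the probe and proves the claim.

For a fixed rule, $Y$ determines the whole walk. So at most $s\,2^{Cn\log^2 n}$ walks arise from typical sets. The free answers on a walk concern distinct cells, so a walk with at least $\tau$ of them has probability at most $(3/4)^\tau$. ∎

The *count* of a line is the number of its cells tested on the walk. Counts can be recovered without a signature.

**Lemma 5.** Each node $v$ has a multiset $D(v)$ of at most $2n$ integers with the following property. For every admissible rule and typical $R$ whose walk ends at $v$, the row counts that are at most $n/2$ form a submultiset of $D(v)$.

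**Proof.** If no such walk ends at $v$, take $D(v)$ to be empty.

For a propagator, $p$ maps rows onto rows and $V(v)$ onto $U$. Take $D(v)$ to consist of the numbers $n-|V(v)\cap x|$, where $x$ ranges over the rows.

For a checker, $p$ need not preserve lines, so we reconstruct them. Say that two members of $V(v)$ *conflict* if no inclusion-minimal set $W$ with outcome yes contains both. This defines a graph that depends only on $v$. By Lemma 3 we may transport it to $U$, where the outcome on $X$ says whether $Y\cup X$ is satisfiable.

Two cells in one line conflict, since a minimal such $X$ is a matching. For cells in different rows and different columns we claim that
$$(r,c)\text{ and }(r',c')\text{ conflict}\quad\Longrightarrow\quad (r,c'),(r',c)\in Y. \tag{2}$$
Suppose the conclusion fails. Let $K$ be their corner, and let $X$ consist of these two cells and $M_K\cap U$. Then $Y\cup X$ is satisfiable. By Lemma 1(a), it becomes unsatisfiable if either cell is removed. So every minimal subset of $X$ with outcome yes contains both, proving (2).

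Let $Q\subseteq U$ be a clique of the conflict graph, viewed as a bipartite graph on rows and columns. By (2) it contains no path of three edges, since the middle edge would be in $Y$. So $Q$ is a union of vertex-disjoint stars.

Suppose there are at least two stars. By (2), a row of one star and a column of another cross in a cell of $Y$. If $r_1,r_2$ are rows from different stars, every column of $Q$ therefore lies in $R(r_1)\cup R(r_2)$. Hence $Q$ uses at most $0.44n$ columns, and likewise at most $0.44n$ rows.

Moreover, every closed row of $Q$ and closed column of $Q$ cross in a cell of $Q$, because that cell is not in $Y$. If $Q$ used at least $n/20$ rows and at least $n/20$ columns, it would have at least $(0.04n)^2$ cells. A forest on $2n$ vertices cannot have so many. Hence $|Q|<0.44n+0.05n<n/2$.

Every clique with at least $n/2$ cells is thus a single star, and lies in a line. The maximal cliques of size at least $n/2$ are therefore exactly the sets $U\cap x$ of size at least $n/2$, where $x$ is a line. Take $D(v)$ to consist of the numbers $n-|Q|$ for these cliques. ∎

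### 3.4. Bounds on Program Size

**Theorem 1.** For $d=n$, each of the following has size $2^{\Omega(n/\log^2 n)}$:

(a) every read-once propagator for AllDifferent whose permutations are variable-stable;

(b) every read-once checker for bipartite perfect matching, with arbitrary permutations.

**Proof.** With $C$ from Lemma 4, put
$$\tau=\lceil3(C+1)n\log^2n\rceil,\qquad b=\lceil1000\tau/n\rceil,\qquad L=\lfloor n/(10^5b)\rfloor,$$
$$m=\lceil64n/L\rceil,\qquad k=2\lfloor n/(200m)\rfloor.$$
Then $k=\Theta(n/\log^2n)$, $k\le L$, $n/200\le km\le n/100$ and $kmb\ge5\tau$.

Choose a uniformly random $k$-element set $\Lambda\subseteq\{1,\dots,L\}$ of *levels*, independently of $R$. Apply the following rule after each test.

- A closed row whose count has just reached $jb$, with $j\in\Lambda$, is opened *at level $j$*, unless $m$ rows have already been opened at that level.
- A column is opened when its count reaches $\lfloor n/100\rfloor$.
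- The walk stops when there have been $\tau$ free answers or when $km$ rows are open.

We check that this rule is admissible. A row that passes a level without opening finds that level full. No row can pass all the levels in this way, since the walk stops when all are full. So each row receives at most $Lb\le10^{-5}n$ tests while closed. Each column receives at most $n/100$ tests while closed. There are at most $10^{-5}n^2+\tau$ tests in total, so fewer than $n/100$ columns open. At most $km\le n/100$ rows open.

If $R$ is typical, Lemma 3(b) shows that the walk is stopped by the rule. There are two cases.

*The walk has $\tau$ free answers.* Since $(3/4)^3<1/2$, Lemma 4 bounds the probability of this case by $s\,2^{-n\log^2n}$.

*The walk has fewer than $\tau$ free answers.* Then $m$ rows have opened at every level of $\Lambda$. Call a row *late* if it receives at least $b$ tests after opening. All these tests have free answers, so at most $\tau/b$ rows are late. The number of levels with more than $m/2$ late rows is therefore at most $2\tau/(bm)<k/2$. At every other level $j\in\Lambda$, at least $m/2$ rows finish with counts in $[jb,(j+1)b)$. These counts are below $n/2$.

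Call $j\in\{1,\dots,L\}$ *crowded at $v$* if $D(v)$ has at least $m/2$ members in $[jb,(j+1)b)$. By Lemma 5, at least $k/2$ members of $\Lambda$ are crowded at the final node.

At any fixed node, at most $4n/m\le L/16$ values of $j$ are crowded. The probability that $\Lambda$ contains at least $k/2$ of them is at most
$$\binom{k}{k/2}16^{-k/2}\le2^{-k}.$$
Summing over nodes bounds the probability of this case by $s\,2^{-k}$.

Together, the two cases give $1-o(1)\le s\,(2^{-n\log^2n}+2^{-k})$. Hence $s\ge2^{k-2}$. ∎

Part (b) also holds if a Perm node may negate inputs. The function computed from $v$ depends on every member of $V(v)$, and it is monotone once the negations are undone. The signs are therefore determined by $v$, and the proof is unchanged.

The branching order used in [1] is much more expensive.

**Definition 6.** A program has *whole-variable branching* if each path obeys the following restriction up to its first Prune that names a cell not already found absent. The path moves to another row only when all cells of the current row have been tested, or all but one have been found absent.

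This includes the whole-variable branching of [1, §7.2.1]. It also includes the SMF heuristic used in the experiments of [1]. Until some undecided or present cell is pruned, a partly tested row has fewer undecided cells than an untouched row, so SMF stays in it.

**Theorem 2.** For $d=n$, every read-once propagator for AllDifferent with variable-stable permutations and whole-variable branching has size $2^{\Omega(n^2)}$.

**Proof.** Open each row just before its first test, but stop instead if $\lfloor n/100\rfloor$ rows are already open. There are no forced answers, and the rule is admissible.

Let $R$ be typical. Lemma 3, applied to each prefix of the walk, shows that every Prune names only cells already found absent. It also shows that the walk is stopped by the rule. Every row has at least $0.24n$ cells of $R$, so no row has all but one of its cells found absent.

Each open row is therefore tested in full, and there are $n\lfloor n/100\rfloor$ free answers. Lemma 4 gives
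$$1-o(1)\le s\,2^{Cn\log^2n}(3/4)^{n\lfloor n/100\rfloor}.$$
Hence $s=2^{\Omega(n^2)}$. ∎

## 4. Propagator Trees of Nearly Optimal Size

Both of our constructions use Régin's characterisation of support [2]. Suppose that the diagonal cells $(i,i)$ are present for all $i\le n$. Form a digraph on $\{1,\dots,n\}$ with an arc $i\to j$ for each present cell $(i,j)$ with $j\le n$. Call a vertex *safe* if it has a path, possibly of length zero, to a row with a present cell in a column beyond $n$. Then a present cell $(i,j)$ is supported if and only if $j>n$, or $j$ is safe, or $i$ and $j$ lie in the same strong component.

For $d=n$ we also use a result of Blikstad et al. [3, Algorithm 1 and Lemmas 2.7 and 2.9]. A *request* specifies a set of cells, and receives either a present cell from that set or the answer that there is none. Their deterministic algorithm makes $O(n\log n)$ requests, and either finds a perfect matching or establishes that none exists.

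**Theorem 3.** For $d=n$, AllDifferent has a read-once propagator tree of size $2^{O(n\log^2n)}$ with no Perm nodes. Perfect matching has a checker of the same kind and size.

**Proof.** Serve each request with a cell already found present, if possible. Otherwise test the untested cells of the requested set until one is present or none remain. No cell is tested twice, and each request causes at most one present answer.

First run the algorithm of [3]. This gives the checker. For the propagator, prune everything if there is no perfect matching. Otherwise renumber the columns so that the matching found is the diagonal. The renumbering is known at the tree node, so it needs no Perm.

Now find the strong components by path-based search [5]. Keep a stack of groups of vertices, each strongly connected and each with an arc to the next. Request an arc from the top group to an unvisited vertex or to a lower group.

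- An arc to an unvisited vertex pushes that vertex as a new group.
- An arc to a lower group merges that group with all groups above it.
- If there is no such arc, the top group is a strong component and is removed.

When the stack is empty, push any unvisited vertex. There are at most $n$ pushes and $n$ merges, so this search causes at most $2n$ present answers. At the leaf, prune all cells that join different components.

Each path has at most $n^2$ tests and $O(n\log n)$ present answers. A Branch node or leaf is determined by its depth and the positions of the present answers leading to it. The size is therefore $(n^2+1)^{O(n\log n)}$. ∎

## 5. A Polynomial-Size Program

We now allow retesting, and any $d\ge n$. Write $a_{ij}=1$ when the cell $p(i,j)$ is present. A single Perm can reorder the rows and columns of the matrix $(a_{ij})$, and every such reordering is a symmetry of AllDifferent.

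To *exchange* positions $i$ and $j$ is to swap rows $i,j$ and also columns $i,j$. An exchange keeps diagonal entries on the diagonal.

### 5.1. Storing a Matching

Algorithm 1 performs the usual search for augmenting paths, keeping the matching on the diagonal. Positions $1,\dots,t$ hold the search stack. Positions $t+1,\dots,u$ are unvisited, and positions $u+1,\dots,k$ are finished.

```
Algorithm 1  Match
for k = 1, ..., n:
    exchange 1 and k;  t ← 1;  u ← k
    repeat:
        if a[t,j] = 1 for some j in {1} ∪ {k+1, ..., d}:
            swap columns 1 and j
            put columns 2, ..., t, 1 into positions 1, ..., t
            go on to the next k
        else if a[t,j] = 1 for some j with t < j ≤ u:
            exchange t+1 and j;  t ← t+1
        else if t = 1:
            prune all cells and return
        else:
            exchange t and u;  t ← t−1;  u ← u−1
```

**Lemma 6.** Algorithm 1 prunes all cells if the input is unsatisfiable. Otherwise it ends with $a_{ii}=1$ for all $i\le n$. Stage $k$ has at most $2k$ iterations.

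**Proof.** Assume that $a_{ii}=1$ for $i<k$ when stage $k$ begins. The following statements hold after the first exchange, and each step that continues the loop preserves them.

1. $a_{ii}=1$ for $2\le i\le k$.
2. $a_{i,i+1}=1$ for $1\le i<t$.
3. Rows $u+1,\dots,k$ have no present cells in column $1$, in columns $t+1,\dots,u$, or beyond column $k$.

In the first branch, statements 1 and 2 show that the new column order has $a_{ii}=1$ for all $i\le k$.

In the third branch, rows $1,u+1,\dots,k$ have all their present cells in columns $u+1,\dots,k$. This violates Hall's condition, so the input is unsatisfiable.

Each of the other two branches increases $t-2u$ by one. This quantity starts at $1-2k$ and stays negative. ∎

### 5.2. Pruning

Suppose that positions $1,\dots,u$ hold a set of vertices, and that $u\le w$. The following breadth-first search extends the set to everything it reaches within positions $1,\dots,w$. It never moves the original set.

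```
Algorithm 2  Gather (forwards)
t ← 1
while t ≤ u:
    for j = u+1, ..., w:        (range fixed on entry)
        if a[t,j] = 1:  exchange u+1 and j;  u ← u+1
    t ← t+1
```

Gathering *backwards* tests $a_{jt}$ in place of $a_{tj}$. After Algorithm 1, we prune in two steps.

1. Scan the rows, exchanging to the front those with a present cell beyond column $n$. Gather backwards with $w=n$. Positions $1,\dots,u$ now hold the safe vertices. Prune all cells from them to the other vertices, move them to the last $u$ positions, and set $w=n-u$.

2. While $w>0$, do the following. Gather forwards from position $1$, and prune all cells that enter the gathered set from the other positions up to $w$. Then gather backwards from position $1$, and prune all cells that leave this new set for the other positions up to $w$. Move its $u$ vertices to the end of the first $w$ positions, and decrease $w$ by $u$.

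All moves apply the same permutation to rows and columns.

**Theorem 4.** For all $d\ge n$, AllDifferent has a propagator of size $O(n^3d)$ whose permutations are symmetries of the constraint. Each instruction occupies $O(nd)$ words, and the program can be generated in polynomial time. If testing or removing a literal takes constant time, the program runs in time $O(n^3d)$.

**Proof.** By Lemma 6 we may assume that the diagonal is present. No arc leads from an unsafe vertex to a safe one. By Régin's characterisation, step 1 therefore removes exactly the unsupported cells that involve safe vertices.

In step 2, the forward search finds a set with no arc to the other remaining vertices. The arcs entering it join different strong components. Once they are removed, the backward search finds exactly the component of position $1$. No arc enters this component from a remaining vertex, and the arcs leaving it are then removed. Deleting arcs between components does not change the components. So step 2 removes exactly the arcs between different components of unsafe vertices, and the result is GAC.

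Create one node for each point in the pseudocode and each setting of its counters. The counters are $(k,t,u,j)$ in Algorithm 1, $(w,t,u,j)$ in the searches, and three indices in the scan of step 1. Only the column index can exceed $n$, so there are $O(n^3d)$ nodes. The operand of each node is determined by its counters. Every loop makes strict progress whatever the answers to its tests, so the graph is acyclic.

An execution performs $O(n^2d)$ Branch, $O(n^2)$ Perm and $O(n)$ Prune instructions. A Perm or Prune costs $O(nd)$, which gives the time bound. ∎

Since $d\ge n$, this is within the $O(n^2d^2)$ bound for symmetry-reduced trees [1, Theorem 4]. Theorem 1 shows that retesting is essential to the construction. The permutations are also essential, unless a standard complexity assumption fails.

**Proposition 1.** If AllDifferent with $d=n$ has polynomial-size propagators without Perm nodes, then $\mathrm{NL}\subseteq\mathrm{L/poly}$.

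**Proof.** Take a digraph with distinct vertices $x,y$. Add all loops, all arcs into $x$, and all arcs out of $y$. Its adjacency matrix is a satisfiable input. That input is already GAC if and only if every arc lies on a cycle, which holds if and only if $x$ reaches $y$ in the original digraph.

Replace each Prune by a sequence of tests that rejects if any named cell is present, and accept at each Return. This gives an ordinary branching program of polynomial size for directed reachability. ∎

## 6. Related Work

### Generated Propagators

The machine and the upper bounds that we start from are due to Gent et al. [1]. Their Lemma 3 gives an exponential lower bound for parity, which concerns trees without jumps. We know of no earlier superpolynomial lower bound that allows arbitrary variable-stable jumps.

Bessiere et al. [6] show that no polynomial-size CNF decomposition enforces GAC on AllDifferent. Their proof uses monotone circuits. Our programs can branch on absence as well as presence, so that argument does not apply to them.

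### Decision Diagrams

Exponential lower bounds for ordinary read-once branching programs, including for perfect matching, are classical [7]. They do not allow nodes to be shared up to a permutation.

Bart et al. [4] introduced decision diagrams with permutations on their arcs. Our read-once checkers are essentially their symmetry-driven free binary decision diagrams, with unrestricted permutations. They show, among other things, that such diagrams can be more succinct than standard compilation languages unless the polynomial hierarchy collapses. To our knowledge, Theorem 1(b) is the first unconditional superpolynomial lower bound for an explicit function in this model.

### Matching and Other Tools

The main work in Theorem 3 is done by the cutting-plane algorithm of Blikstad et al. [3], combined with the methods of Régin [2] and Gabow [5]. Theorem 4 implements Régin's method. Storing working data in the order of the input is a familiar idea from implicit data structures [8].

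Lemma 1 uses standard arguments about matchings in random graphs with some edges deleted, as in work on local resilience [9]. Recovering lines from cliques in Lemma 5 follows the idea of reconstructing a graph from its line graph [10].

## 7. Conclusion

For AllDifferent with $d=n$, the best read-once propagator has size $2^{n^{1+o(1)}}$, with or without variable-stable jumps. Changing the branching order can reduce the exponent from quadratic to nearly linear. No heuristic or merging criterion can do substantially better while the program remains read-once. Once retesting is allowed, the same instruction set admits a program of polynomial size.

These results are asymptotic. The constants in the lower bounds are poor, and we do not expect the program of Theorem 4 to compete with a handwritten propagator. A factor of $\log^4n$ remains between the exponents in Theorems 1 and 3. Our polynomial-size program also makes $O(n^3)$ tests when $d=n$, and we leave open whether $O(n^2)$ tests suffice at polynomial size.
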